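# Constrained Online Two-stage Optimization: A Forecast of the Total Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online two-stage optimization with $m$ long-term constraints over $T$ periods. The known non-stationary guarantee assumes independent periods, needs a prediction of every period at the outset, and pays for the sum of the $T$ prediction errors. We show that the constraints can be managed with one forecast of the horizon as a whole, which carries no information about timing. Suppose the dual function of the offline problem is forecast to within $\Delta$. Without a first stage, a deterministic posted-price policy has regret and constraint violation $O(m^6(\Delta+1)\log T)$ on every input sequence, and it does not need to know $\Delta$. With a first stage, one adds to $\Delta$ the sampling noise and the loss that the first-stage predictor would suffer in the unconstrained problem. For fixed $m$ we identify the optimal dependence on the forecast error as $\Theta(\Delta\log(T/\Delta))$. We also show that a factor polynomial in $m$ is unavoidable.

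## 1. Introduction

A two-stage stochastic program commits to a decision $c$, observes a random parameter $\theta$, and then takes a recourse decision $x$. Hu, Jiang, Lyu and Su (2024) study an online version in which this cycle repeats for $T$ periods, coupled by $m$ long-term constraints. When the first stage is absent, this is online resource allocation. Their parameters are independent, with unknown distributions $P_1,\dots,P_T$. Given predictions of all these distributions at the start, they bound regret and violation by $\tilde O(W_T+\sqrt{T\log m})$, where $W_T$ is the sum of the $T$ Wasserstein errors.

This asks a great deal of a forecaster. A retailer may know a season's demand well without knowing in which weeks it will come. If the peak arrives a month early, $W_T$ is linear in $T$ even though the total was predicted perfectly. The same happens with predictions that are unbiased but noisy, because errors in $W_T$ never cancel.

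We ask what has to be predicted in order to act nearly optimally. It turns out to be enough to predict the offline optimal value as a function of the budgets.

### 1.1. Main Results

Let $L$ be the dual function of the offline problem. It is a sum over periods, so it ignores their order. The policy receives a forecast $H$ with unknown error $\Delta=\|H-L\|_\infty$. Let $\mathcal E$ be the excess cost of the first-stage predictor when resources can be bought at fixed prices. Theorem 2 bounds regret and violation by

$$O\big(m^6\,\delta^*\log(2+T/\delta^*)\big),\qquad \delta^*=\Delta+\mathcal E+\text{(sampling noise)}+2 ,$$

for a fixed Slater constant. The bound holds on every sample path. It needs no independence, stationarity, convexity or non-degeneracy. The policy posts resource prices and changes them $O(m^6\log^2T)$ times.

In the setting of Hu et al. we have $\Delta\le W_T$ and $\mathcal E\le 2W_T$, so for fixed $m$ their rate follows up to logarithmic factors. Both of our errors can vanish while $W_T$ is linear in $T$.

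Without a first stage, $\mathcal E$ and the noise are zero, and the benchmark is the hindsight optimum. Thus, *whenever the offline value function is predictable, the offline value is nearly attainable online*, whatever the arrival order and the correlations. In particular, one historical trace gives regret $\tilde O(\sqrt T)$ for independent requests in adversarial order, and distribution shift is charged only through the time-averaged distributions (Corollary 1).

Theorem 1 gives lower bounds of $\Omega(\Delta\log(T/\Delta))$ for one constraint and $\Omega(m^{1/3}\Delta)$ for many. Theorem 3 removes the forecast when each prefix of the input resembles the whole.

### 1.2. Related Work

**Algorithms with predictions.** The closest works are Hu et al. (2024) and its one-stage predecessor, Jiang et al. (2020). Both turn predictions into a per-period spending plan and track it. Stradi et al. (2025) take such a plan as input. Vee et al. (2010) and Lavastida et al. (2021) use order-free forecasts for assignment and flow problems, with errors that come from sampling or are measured in type counts. Lyu and Cheung (2023) forecast total demand volume, and An et al. (2024) forecast shadow prices. We know of no earlier guarantee that is nearly linear in the error of the aggregate dual function on arbitrary sequences. Our $\mathcal E$ is a decision loss in the sense of Elmachtoub and Grigas (2022).

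**Non-stationary and dependent inputs.** Balseiro, Kumar et al. (2023) pace one budget from one trace and pay the sum of the per-period shifts. Ghuge et al. (2025) and Faw et al. (2026) treat many resources from one trace, with much better dependence on $m$ than ours. Feng et al. (2026) and Xu et al. (2026) obtain polylogarithmic regret under further structure. All of these rely on stochastic input models. Balseiro, Lu and Mirrokni (2023) analyze dual descent separately for i.i.d., corrupted, ergodic and periodic inputs. Cetin et al. (2025) allow general correlations and use a conditional simulator to approach the optimal online policy. They also exhibit a linear gap to hindsight, so some form of predictability is needed.

**Techniques.** Our prices are lazily updated regularized minimizers. The vertex exchange comes from the barycentric spanners of Awerbuch and Kleinberg (2004). The volume potential resembles those used in chasing nested convex bodies (Argue et al. 2019), although our sets grow. The first lower bound uses martingale prices (see Akan and Ata 2009). The second compresses the load-balancing construction of Azar et al. (1995) by dimension reduction. Section 4 uses the doubling schedule of Agrawal et al. (2014).

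## 2. Problem Formulation

Let $T\ge2$, $m\ge1$ and $n=m+1$. Period $t$ proceeds as follows.

1. Nature selects a distribution $P_t$, which may depend on the entire past. It is not revealed.
2. The policy chooses $c_t\in\mathcal C$.
3. A parameter $\theta_t\sim P_t$ is revealed, and the policy chooses $x_t\in\mathcal K(\theta_t,c_t)$.

The outcome is the vector $z_t=z_{\theta_t}(c_t,x_t)$, where

$$z_\theta(c,x)=\big(p(c)+f_\theta(x),\ g_\theta(c,x)\big)\in\mathbb R^n .$$

Coordinate $0$ is the cost. The long-term constraints are $\sum_t z_{t,i}\le T\beta_i$ for $1\le i\le m$. For the realized distributions $P_1,\dots,P_T$, the benchmark is

$$\mathsf{OPT}=\inf\Big\{\sum_t\mathbb E\,z_{t,0}\ :\ \sum_t\mathbb E\,z_{t,i}\le T\beta_i\ \text{ for } 1\le i\le m\Big\}.\tag{1}$$

The infimum is over randomized plans in which $c_t$ is independent of $\theta_t\sim P_t$. We bound regret and violation together through

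$$\mathsf{Loss}=\max\Big\{0,\ \sum_t z_{t,0}-\mathsf{OPT},\ \max_{i\ge1}\Big(\sum_t z_{t,i}-T\beta_i\Big)\Big\}.$$

If the $P_t$ are fixed in advance, (1) is the benchmark of Hu et al., and it bounds the cost of the optimal dynamic policy from below. In the *one-stage case*, where $\mathcal C$ is a single point, we always take $P_t$ to be the point mass at $\theta_t$. The sequence is then arbitrary, and (1) is the fractional hindsight optimum.

**Assumption 1.**

- (a) Outcomes lie in $[-1,1]^n$ and $\beta\in[-1,1]^m$. The minimum over $x$ in (2) has a measurable minimizer.
- (b) For a known $\gamma\in(0,1]$, some plan in (1) meets every constraint with slack $\gamma T$.

The null action of Hu et al. gives (b) with $\gamma=\min_i\beta_i$. Covering constraints are allowed, since $g$ may be negative.

A *price* is a point of the simplex $\Lambda=\{\lambda\in\mathbb R^n_{\ge0}:\sum_i\lambda_i=1\}$. Define

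$$\ell_\theta(c,\lambda)=\min_{x\in\mathcal K(\theta,c)}\langle\lambda,z_\theta(c,x)\rangle,\qquad L_t(\lambda)=\inf_{c}\mathbb E_{\theta\sim P_t}\ell_\theta(c,\lambda),\qquad L=\sum_tL_t.\tag{2}$$

Each $L_t$ is concave, takes values in $[-1,1]$, and is 1-Lipschitz for $\|\cdot\|_1$. For a bounded function $H$ on $\Lambda$, let $\operatorname{val}(H)$ be the projection onto $[-T,T]$ of

$$\sup_{\lambda\in\Lambda,\ \lambda_0\ge\gamma/3}\ \frac{H(\lambda)-T\sum_{i\ge1}\lambda_i\beta_i}{\lambda_0}.$$

**Lemma 1 (duality).** We have $\operatorname{val}(L)=\mathsf{OPT}$, and $L(\lambda)\le\langle\lambda,(\mathsf{OPT},T\beta)\rangle$ for all $\lambda\in\Lambda$. Moreover, $|\operatorname{val}(H)-\mathsf{OPT}|\le3\|H-L\|_\infty/\gamma$.

Fix a $(1/T)$-net $\Lambda^\circ\subset\Lambda$ for $\|\cdot\|_1$, of size at most $(3T)^n$. Write $\lambda^\circ$ for a net point nearest to $\lambda$. All proofs are in the appendices.

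## 3. Non-stationary Setting with an Aggregate Forecast

The policy receives two inputs. Before period 1 it receives a forecast $H:\Lambda\to[-T,T]$. At the start of period $t$ it receives a first-stage rule $\hat c_t:\Lambda^\circ\to\mathcal C$, which may depend on the past. Put

$$\ell_t(\lambda)=\ell_{\theta_t}(\hat c_t(\lambda),\lambda),\qquad \bar\ell_t(\lambda)=\mathbb E_{\theta\sim P_t}\ell_\theta(\hat c_t(\lambda),\lambda).$$

The function $\ell_t$ is observable at the end of period $t$. The two errors are

$$\Delta=\|H-L\|_\infty,\qquad \mathcal E=\max_{\lambda\in\Lambda^\circ}\sum_t\big(\bar\ell_t(\lambda)-L_t(\lambda)\big).\tag{3}$$

Every term in the second sum is nonnegative.

To interpret $\Delta$, write $\mathsf{OPT}(B)$ for the value of (1) with budget vector $B$. Then $L(\lambda)=\inf_B\{\lambda_0\mathsf{OPT}(B)+\sum_{i\ge1}\lambda_iB_i\}$, over feasible $B$. A forecast of $\mathsf{OPT}(\cdot)$ with uniform error $D$ therefore yields an $H$ with $\Delta\le D$.

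To compare with $W_T$, suppose predictions $\hat P_t$ are given at the outset, and compute $H$ and $\hat c_t$ from (2) with $\hat P_t$ in place of $P_t$. Let $W$ be the Wasserstein distance for any metric on parameters under which every $\ell_\theta(c,\lambda)$ is 1-Lipschitz in $\theta$. This is the property of the metric that Hu et al. use. Then $\Delta\le W_T$ and $\mathcal E\le2W_T$.

We begin with lower bounds. A term linear in $\mathcal E$ is necessary: if the first stage must guess $D$ fair coins and no resource is used, then $\Delta=0$, $\mathcal E\le D$, and the expected regret is $D/2$. Forecast error is more expensive.

**Theorem 1.** Consider the one-stage case with $\gamma=1/2$ and an integer $D\ge1$. In each case below there are a forecast and a distribution on sequences, all satisfying $\Delta\le D$, on which every randomized policy obeys the stated bound.

- (a) For $m=1$ and even $T\ge8D$, with unit-size requests that are accepted or rejected,
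$$\mathbb E\,\mathsf{Loss}\ge\frac D{32}\Big\lfloor\log_2\frac T{4D}\Big\rfloor .$$
- (b) For all sufficiently large $m$ and some horizon $T$, $\ \mathbb E\,\mathsf{Loss}=\Omega(m^{1/3}D)$.

We now describe the policy. To *post* a price $\nu$ in period $t$ means to choose $c_t=\hat c_t(\nu^\circ)$ and then the $x_t$ that attains $\ell_t(\nu^\circ)$. The policy aims at the target $z^*=(\operatorname{val}(H),T\beta)$ and monitors

$$R_t(\lambda)=\Big\langle\lambda,\ z^*-\sum_{\tau\le t}z_\tau\Big\rangle-\Big(H(\lambda)-\sum_{\tau\le t}\ell_\tau(\lambda^\circ)\Big).\tag{4}$$

This is the unspent part of the target minus the forecast needs of the future, both valued at price $\lambda$. The goal is to keep $\inf R_t$ from falling.

For the analysis, let $\bar z_t$ be the mean of $z_t$ over $\theta_t\sim P_t$, and define

$$G_t(\lambda)=\Big\langle\lambda,\ z^*-\sum_{\tau\le t}\bar z_\tau\Big\rangle-\sum_{\tau>t}L_\tau(\lambda).\tag{5}$$

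The sampling noise and the total error are

$$\Xi=\max_{t,\ \lambda\in\Lambda^\circ}\Big|\sum_{\tau\le t}(\ell_\tau-\bar\ell_\tau)(\lambda)\Big|+\max_t\Big\|\sum_{\tau\le t}(z_\tau-\bar z_\tau)\Big\|_\infty,\qquad \delta^*=\Delta+\mathcal E+\Xi+2 .$$

**Lemma 2.** For any target $z^*\in[-T,T]^n$ and any posted prices:

- (a) $G_t$ is continuous and convex, and $|G_t|\le2T$.
- (b) $|R_t-G_t|\le\delta^*$ and $|R_t-R_{t-1}|\le2$.
- (c) For $s<t$, the function $G_s-G_t$ is convex and nonnegative. If $\nu$ is posted in all of the periods $s+1,\dots,t$, then $(G_s-G_t)(\nu)\le\delta^*$.

So an adversary repeatedly lowers a convex function, which the policy sees only approximately and can hold nearly fixed at one point. The policy maintains a simplex of prices at which the function is low. It posts a price just beyond a regularized minimizer, on the side away from the simplex. By convexity, lowering the function near that minimizer forces a much larger decrease at the vertices, and there is little room for this. The minimum can therefore fall substantially only at a point far from the simplex. Such a point lets us double the simplex's volume, which can happen only $O(m\log T)$ times.

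For a simplex with vertices $v_0,\dots,v_m\in\Lambda$, let $\bar v$ be its centroid, and let $w(\lambda)\in\mathbb R^n$ be the barycentric coordinates of $\lambda$. Given a guess $\delta\ge2$ for $\delta^*$, set

$$\varepsilon=\frac1{10n},\quad \alpha=2000n^4\delta,\quad b=72n\alpha,\quad \kappa=\min\Big\{1,\frac{mb}{4T}\Big\},\quad K=1+m\log_2\frac1\kappa .$$

A *near-minimizer* is a point whose value is within $\delta$ of the infimum over $\Lambda$.

> **Algorithm 1: Growing Simplex.**
>
> **Initialize** at the current time $s$. Set the level $a=\inf R_s$. Let $u$ be a near-minimizer of $R_s$, and set $v_i=(1-\kappa)u+\kappa e_i$, where $e_0,\dots,e_m$ are the vertices of $\Lambda$.
>
> **Repeat** the following *phase* until the horizon ends, writing $s$ for the time at which it starts.
>
> 1. Let $\nu$ be a near-minimizer of $\lambda\mapsto R_s\big((1-\varepsilon)\lambda+\varepsilon\bar v\big)+\alpha\|w(\lambda)\|_2^2$.
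> 2. Post $\nu$ until the first time $t$ at which (i) $\inf R_t\le a-b$, or (ii) $\frac1n\sum_i(R_s-R_t)(v_i)\ge\delta/\varepsilon$.
> 3. If (i) holds, the current *epoch* ends. Let $u$ be a near-minimizer of $R_t$, and let $j$ maximize $|w_j(u)|$. Set $v_j\leftarrow u$, set $v_i\leftarrow(mv_i+u)/n$ for $i\ne j$, and set $a\leftarrow a-b$.

The following lemma is the core of the analysis.

**Lemma 3.** Suppose $\delta\ge\delta^*$. Then every execution of step 3 at least doubles the volume of the simplex. Consequently, $\inf R_t$ never falls more than $Kb$ below its value at initialization, and there are at most $Kb/\delta$ phases.

The full policy starts with $\delta=2$. Whenever either of the last two conclusions of Lemma 3 is observed to fail, it doubles $\delta$ and initializes again.

**Theorem 2.** Under Assumption 1, there is an absolute constant $C$ such that on every sample path

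$$\mathsf{Loss}\le C\,m^6\,\delta^*\log\Big(2+\frac T{\delta^*}\Big)+\frac{6\Delta}\gamma ,\tag{6}$$

and the policy changes its price at most $Cm^6\log^2T$ times. In general $\mathbb E\,\Xi\le C\sqrt{mT\log T}$. In the one-stage case $\delta^*=\Delta+2$.

For fixed $m$ and $\gamma$, this matches Theorem 1(a). The function $y\mapsto y\log(2+T/y)$ is concave and increasing. Hence (6) also holds with $\mathsf{Loss}$, $\delta^*$ and $\Delta$ replaced by their expectations.

**Corollary 1 (one historical trace).** In the one-stage case, let $H$ be the dual function (2) of a past sequence $\tilde\theta_1,\dots,\tilde\theta_T$. Then $\mathbb E\,\mathsf{Loss}=O\big((m^6\log T+1/\gamma)(1+\mathbb E\Delta)\big)$, and $\mathbb E\Delta$ is bounded as follows.

- (a) If the past and present sequences have the same law, with arbitrary dependence across periods, then $\mathbb E\Delta\le2\,\mathbb E\|L-\mathbb EL\|_\infty$.
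- (b) Suppose the past requests are independent with laws $\tilde Q_t$, and the present ones are independent with laws $Q_t$. Let an adversary see all of them, replace at most $k$ present requests, and choose the arrival order. Then
$$\mathbb E\Delta\le O(\sqrt{mT\log T})+T\cdot W\Big(\frac1T\sum_t\tilde Q_t,\ \frac1T\sum_tQ_t\Big)+2k .$$

**Remark 1 (hard budgets).** Suppose there is a null action and $\beta_{\min}=\min_i\beta_i>0$. Suppose also that a known number $B\le T\beta_{\min}/2$ bounds the right side of (6) with $\gamma=\beta_{\min}/2$. Lowering every budget by $B$ then removes all violation and gives regret at most $B(1+1/\beta_{\min})$. Indeed, mixing a feasible plan with the null action in proportion $B/(T\beta_{\min})$ meets the lower budgets and adds at most $B/\beta_{\min}$ to its cost.

## 4. Extension to the Setting without a Forecast

When no forecast is supplied, the past can serve as one. The relevant quantity is the *discrepancy* of the input,

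$$\Delta^\circ=\max_t\Big\|\sum_{\tau\le t}L_\tau-\frac tT\,L\Big\|_\infty .$$

Act arbitrarily in period 1. For $s=1,2,4,\dots$ with $s<T$, let $k=\min\{s,T-s\}$, and run the policy of Section 3 on periods $s+1,\dots,s+k$. Use the forecast $H(\lambda)=\frac ks\sum_{\tau\le s}\ell_\tau(\lambda^\circ)$ and the target $\frac kT\big(\operatorname{val}(\frac TkH),\,T\beta\big)$.

**Theorem 3.** Let $\delta^\circ=\Delta^\circ+\mathcal E+\Xi+2$. Under Assumption 1, on every sample path this policy satisfies

$$\mathsf{Loss}=O\Big(\big(m^6\log T+1/\gamma\big)\,\delta^\circ\log T\Big).$$

This single condition covers several input models, and the policy is not told which one holds. Identical distributions give $\Delta^\circ=0$. Distributions that repeat with period $q$ give $\Delta^\circ\le4q$. Any list of requests in uniformly random order has $\mathbb E\Delta^\circ=O(\sqrt{mT\log T})$, by Hoeffding's inequality for sampling without replacement and a union bound over $t$ and $\Lambda^\circ$. Corrupting $k$ periods adds at most $4k$.

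## 5. Summary

Long-term constraints can be managed without predicting when demand will arrive. For fixed $m$, a forecast of the offline dual function with error $\Delta$ costs $\Theta(\Delta\log(T/\Delta))$ in the worst case. Per-period predictions matter only through the first-stage decisions they induce.

The correct power of $m$ remains open, between $1/3$ and $6$. For large $m$ and accurate per-period predictions, the bound of Hu et al. is stronger. Our constants are large, and we have not analyzed running time.

## Appendix A. Proofs for Sections 2 and 3

### Proof of Lemma 1

Let $\mathcal Z$ be the set of vectors $\sum_t\mathbb Ez_t$ over all plans, feasible or not. It is convex because plans may be randomized, and $\inf_{z\in\mathcal Z}\langle\lambda,z\rangle=L(\lambda)$. Taking $z$ feasible and nearly optimal gives $L(\lambda)\le\langle\lambda,(\mathsf{OPT},T\beta)\rangle$, and hence $\operatorname{val}(L)\le\mathsf{OPT}$.

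By Assumption 1(b) and Lagrangian duality, some $\mu\ge0$ satisfies

$$\mathsf{OPT}=\inf_{z\in\mathcal Z}\Big\{z_0+\sum_{i\ge1}\mu_i(z_i-T\beta_i)\Big\}.$$

Evaluating at the Slater plan gives $-T\le T-\gamma T\|\mu\|_1$. So $\lambda=(1,\mu)/(1+\|\mu\|_1)$ has $\lambda_0\ge\gamma/3$, and this $\lambda$ shows $\operatorname{val}(L)\ge\mathsf{OPT}$. The last claim follows from $1/\lambda_0\le3/\gamma$. ∎

### Proof of Theorem 1(a)

Let $k=\lfloor\log_2(T/(4D))\rfloor$ and $\beta=1/2$. A request with *offset* $o$ has unit size and reward $1/2+o$, and cost is the negative of reward. For $1\le j\le k$ put

$$N_j=D2^{k-j},\qquad h_j=2^{j-k}/4,$$

so that $N_jh_j=D/4$. Draw independent uniform signs $\sigma_j$. Batch $j$ has $2N_j$ requests with offset $\sigma_jh_j$ and $N_j$ requests with offset $-2\sigma_jh_j$. Batch $0$ has $N_0=T-3\sum_{j\ge1}N_j$ requests with offset $0$, and $N_0\ge\sum_{j\ge1}N_j$. The batches arrive in the order $0,1,\dots,k$.

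*Forecast error.* For $\lambda_0>0$, write $\lambda_1/\lambda_0=1/2+y$. Then $L(\lambda)=-\lambda_0\sum_t(o_t-y)^+$, while $L(\lambda)=0$ if $\lambda_0=0$. Flipping $\sigma_j$ changes the sum by

$$N_j\big(\min\{|y|,\,2h_j-|y|\}\big)^+$$

in absolute value. At most one $j$ has $|y|/h_j\in[1,2)$, and the ratios $|y|/h_j$ that are below $1$ sum to at most $2$. So the total change is at most $3D/4$. Taking $H$ to be the dual function for all signs positive gives $\Delta\le D$.

*Hindsight.* Accept every request with positive offset. The remaining budget is $N_0/2-\sum_{j\ge1}\sigma_jN_j/2\in[0,N_0]$, which we fill from batch $0$. The reward is $T/4+\sum_{j\ge1}2N_jh_j$.

*Online.* Let $O_j$ be the sum of the offsets accepted in batch $j$. Let $X_j$ be the number accepted in batch $j$ minus half the size of that batch. Put $y_0=0$ and $y_j=\frac12\sum_{i\le j}\sigma_ih_i$, so that $|y_j|<h_j$. With $\mu=1/2+y_k\in[0,1]$,

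$$\text{reward}-\mu\,(\text{consumption}-T/2)=T/4+\sum_{j\ge0}(O_j-y_kX_j).$$

Since $X_j$ is determined before the later signs are seen, $\mathbb E[y_kX_j]=\mathbb E[y_jX_j]$. Batch $0$ therefore contributes zero in expectation. For $j\ge1$, the quantity $O_j-y_jX_j$ is largest when exactly the positive offsets are accepted, so

$$\mathbb E[O_j-y_jX_j]\le\mathbb E\big[2N_jh_j-\sigma_jy_jN_j/2\big]=2N_jh_j-D/16 .$$

Thus the regret plus $\mu\,(\text{consumption}-T/2)$ has expectation at least $kD/16$. This quantity is at most $2\,\mathsf{Loss}$. ∎

### Proof of Theorem 1(b)

We use the Johnson–Lindenstrauss lemma in the following form. For $N\ge2$ vectors of norm $\sqrt d$ and $\eta\in(0,1)$, there is a linear map into dimension $O(\eta^{-2}\log N)$ that changes each of their inner products by at most $\eta d$.

*Vectors.* Start with orthonormal vectors $q_\omega$ indexed by the sign strings $\omega$ of length less than $d$. For $\sigma\in\{\pm1\}^d$ and $s\in[-1,1]^d$ put

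$$q(\sigma,s)=\sum_js_j\,q_{\sigma_{<j}},\qquad y^\sigma=q(\sigma,\sigma).$$

Apply the lemma with $\eta=1/d$ to the $4^d$ vectors with $s\in\{\pm1\}^d$, and keep the same names for the images. For some $d=\Theta(m^{1/3})$, they lie in $\mathbb R^m$ and satisfy

$$\Big|\langle y^{\sigma'},q(\sigma,s)\rangle-\sum_{j\le k}\sigma'_js_j\Big|\le1,\qquad k=\#\{j:\sigma'_{<j}=\sigma_{<j}\}.\tag{7}$$

By linearity, (7) holds for all $s\in[-1,1]^d$. Define

$$\phi_\sigma(y)=\sum_j|\langle y,q_{\sigma_{<j}}\rangle|-\langle y,y^\sigma\rangle .$$

This function is convex and nonnegative. By (7), $\phi_\sigma(y^{\sigma'})\le(k+1)-(k-3)=4$. So $\phi_\sigma\le4$ on $Y=\operatorname{conv}\{y^{\sigma'}\}$.

*Masking outside $Y$.* Choose affine coordinates $y\in\mathbb R^m$ on $\Lambda$ in which $Y\subset\{\lambda\in\Lambda:\lambda_0\ge1/2\}$. Let $\tilde\phi_\sigma$ be a mollification of $\phi_\sigma$ with bounded Hessian and $|\tilde\phi_\sigma-\phi_\sigma|\le1$. Put

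$$Q(y)=A_1\|y\|_2^2-A_2+A_3\operatorname{dist}(y,Y).$$

Choose $A_1$, then $A_2$, then $A_3$ so large that, for every $\sigma$:

- $Q-\tilde\phi_\sigma$ is convex;
- $Q\le-1$ on $Y$;
- $Q\ge\phi_\sigma$ at all points of $\Lambda$ where $\phi_\sigma\ge5$.

The last condition can be met because those points form a compact set disjoint from $Y$. The function $\psi_\sigma=(Q-\tilde\phi_\sigma)^+$ is convex and vanishes on $Y$. Moreover,

$$Q^+-1\ \le\ \phi_\sigma+\psi_\sigma=\max\{\phi_\sigma,\ Q+\phi_\sigma-\tilde\phi_\sigma\}\ \le\ Q^++5.\tag{8}$$

*The instance.* Take $\beta=0$, and identify each outcome $z$ with the affine function $\langle\cdot,z\rangle$ on $\Lambda$. Any compact convex menu of outcomes can be split into many identical periods with outcomes in $[-1,1]^n$. We call these a batch, and use batch lengths that do not depend on $\sigma$. Any Lipschitz concave function on $\Lambda$ is the dual function of a batch, namely the closed convex hull of its supporting affine functions at relative interior points.

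Draw $\sigma$ uniformly, and present the following in order.

1. For $j=1,\dots,d$, a batch with outcomes $-s_j\langle\cdot,q_{\sigma_{<j}}\rangle$, where the policy chooses $s_j\in[-1,1]$.
2. A batch with the single outcome $\langle\cdot,y^\sigma\rangle$.
3. A batch with dual function $-\psi_\sigma$.
4. Three times as many periods as have been used so far, each offering $0$ or $(1,-1,\dots,-1)$.

The last group gives $\gamma=1/2$. Its dual function $L'$ is nonpositive, is independent of $\sigma$, and vanishes on $Y$. Thus $L=L'-\phi_\sigma-\psi_\sigma\le0$, and $\mathsf{OPT}\le0$ by Lemma 1. By (8), the forecast $H=L'-Q^+$ has $\Delta\le5$.

Evaluate the policy's total outcome at the price $y^\sigma$. Groups 3 and 4 contribute at least $0$. By (7), groups 1 and 2 contribute at least $d-2-\sum_js_j\sigma_j$. The total is an average of the outcome's coordinates, so it is at most $\mathsf{Loss}$. Since $s_j$ is chosen before $\sigma_j$ is revealed, $\mathbb E\,\mathsf{Loss}\ge d-2$. To finish, multiply $Q^+$ and the menus of groups 1–3 by $D/5$ before splitting them into periods. ∎

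### Proof of Lemma 2

Part (a) follows from (5) and the properties of $L_t$.

For (b), note that $R_t-R_{t-1}=\ell_t(\lambda^\circ)-\langle\lambda,z_t\rangle\in[-2,2]$. Also,

$$R_t-G_t=(L-H)+\sum_{\tau\le t}\Big[\langle\lambda,\bar z_\tau-z_\tau\rangle+(\ell_\tau-\bar\ell_\tau)(\lambda^\circ)+(\bar\ell_\tau-L_\tau)(\lambda^\circ)+L_\tau(\lambda^\circ)-L_\tau(\lambda)\Big].$$

Its absolute value is at most $\Delta+\Xi+\mathcal E+1$.

For (c), the function $G_{\tau-1}-G_\tau=\langle\cdot,\bar z_\tau\rangle-L_\tau$ is convex, and it is nonnegative by (2). If $\nu$ is posted in period $\tau$, then $\langle\nu^\circ,\bar z_\tau\rangle=\bar\ell_\tau(\nu^\circ)$. Hence

$$(G_{\tau-1}-G_\tau)(\nu)\le(\bar\ell_\tau-L_\tau)(\nu^\circ)+2/T .$$

Summing over $s<\tau\le t$ gives at most $\mathcal E+2$. ∎

### Proof of Lemma 3

We show by induction that, at the start $s$ of every epoch,

$$\inf R_s\ge a-\delta\qquad\text{and}\qquad G_s(v_i)\le a+2\delta+mb\quad\text{for all }i.\tag{9}$$

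At initialization, $G_s(u)\le a+2\delta$, and convexity gives $G_s(v_i)\le G_s(u)+4T\kappa$. So (9) holds.

Fix an epoch that satisfies (9). Its simplex stays fixed until it ends. Write

$$\pi(\lambda)=(1-\varepsilon)\lambda+\varepsilon\bar v,\qquad F_t(\lambda)=G_t(\pi(\lambda))+\alpha\|w(\lambda)\|_2^2,\qquad \Phi_t=\min_\Lambda F_t .$$

**Step 1: each phase lowers $\Phi$ by at most $3.3\delta$.** Consider a phase from time $s$ to time $t$ with price $\nu$. By Lemma 2(b) and the choice of $\nu$,

$$F_s(\nu)\le\Phi_s+3\delta.\tag{10}$$

Let $r=G_s-G_t$ and $\bar r=\frac1n\sum_ir(v_i)$. Condition (ii) failed at time $t-1$, so Lemma 2(b) gives $\bar r\le\delta/\varepsilon+3\delta$. Since $\varepsilon\le1/20$, we get $2\varepsilon\bar r\le2.3\delta$.

Call $\lambda\in\Lambda$ *close* if $\|w(\lambda)-w(\nu)\|_2\le\varepsilon/n$. For a close $\lambda$, write

$$\pi(\lambda)=(1-\varepsilon)\nu+\varepsilon\zeta,\qquad \zeta=\bar v+\tfrac{1-\varepsilon}\varepsilon(\lambda-\nu).$$

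All barycentric coordinates of $\zeta$ lie in $[0,2/n]$. By Lemma 2(c), $r$ is convex and nonnegative, with $r(\nu)\le\delta$. Hence $r(\zeta)\le2\bar r$, and

$$F_s(\lambda)-F_t(\lambda)=r(\pi(\lambda))\le\delta+2\varepsilon\bar r\le3.3\delta.\tag{11}$$

Suppose now that $\|w(\lambda)-w(\nu)\|_2=\varepsilon/n$. The quadratic term in $F_s$ gives

$$F_s(\lambda)+F_s(\nu)\ge2F_s\Big(\frac{\lambda+\nu}2\Big)+\frac\alpha2\cdot\frac{\varepsilon^2}{n^2}\ge2\Phi_s+10\delta .$$

With (10), this yields $F_s(\lambda)\ge F_s(\nu)+4\delta$. Then (11) yields $F_t(\lambda)>F_s(\nu)\ge F_t(\nu)$.

It follows that every minimizer of $F_t$ is close. Otherwise the segment from $\nu$ to the minimizer would contain such a $\lambda$, and convexity would give $F_t(\lambda)\le F_t(\nu)$. Applying (11) at a minimizer gives $\Phi_t\ge\Phi_s-3.3\delta$.

**Step 2: the epoch has at most $b/(9\delta)+2$ phases.** Throughout the epoch, including its last period, $\inf R_t\ge a-b-\delta$. So $G_t\ge a-b-2\delta$. By (9), the numbers $\bar r$ of its phases sum to at most $nb+4\delta$. Every phase except possibly the last ends through (ii), and so has

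$$\bar r\ge\delta/\varepsilon-2\delta\ge9n\delta .$$

The count follows. It also holds for an epoch cut short by the horizon.

**Step 3: the new minimizer is far from the simplex.** Suppose the epoch ends through (i) at time $t$. At its start, (9) gives $\Phi\ge a-2\delta$. By Steps 1 and 2,

$$\Phi_t\ge a-2\delta-3.3\delta\Big(\frac b{9\delta}+2\Big)\ge a-0.37\,b-9\delta .$$

The point $u$ chosen in step 3 of the algorithm has $G_t(u)\le a-b+2\delta$. Since $G_t$ is convex and decreases with $t$, (9) gives $G_t(\bar v)\le a+2\delta+mb$. Therefore

$$\begin{aligned}\Phi_t\le F_t(u)&\le(1-\varepsilon)(a-b+2\delta)+\varepsilon(a+mb+2\delta)+\alpha\|w(u)\|_2^2\\&=a-0.9\,b+2\delta+\alpha\|w(u)\|_2^2 .\end{aligned}$$

Combining the two bounds,

$$\alpha\|w(u)\|_2^2\ge0.53\,b-11\delta\ge b/2=36n\alpha .$$

Hence $|w_j(u)|\ge6$.

**Step 4: the update.** Replacing $v_j$ by $u$ multiplies the volume by $|w_j(u)|$. Contracting toward $u$ multiplies it by $(m/n)^m\ge1/e$. So the volume at least doubles. The new vertices lie in $\Lambda$, and each of them has

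$$G_t\le\frac mn(a+2\delta+mb)+\frac1n(a-b+2\delta)=(a-b)+2\delta+mb .$$

Together with $\inf R_t\ge a-b-\delta$, this is (9) for the next epoch.

The initial simplex has $\kappa^m$ times the volume of $\Lambda$, so at most $K-1$ epochs are completed. The level therefore falls by at most $(K-1)b$. After the updates of each period, $\inf R_t$ exceeds the current level minus $b$, so its total fall is at most $Kb$. By Step 2, there are at most $Kb/\delta$ phases. ∎

### Proof of Theorem 2

We first bound the outcome for an arbitrary target $z^*\in[-T,T]^n$. During the run with guess $\delta$, the restart rule and Lemma 2(b) ensure that $\inf R_t$ falls by at most

$$Kb+2=O\big(m^6\delta\log(2+T/\delta)\big).$$

By Lemma 3, a run with $\delta\ge\delta^*$ is never abandoned. So the guesses are powers of two below $2\delta^*$, and summing over them gives

$$\inf R_T\ge\inf R_0-O\big(m^6\delta^*\log(2+T/\delta^*)\big).$$

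By (5), $\min_i(z^*-\sum_tz_t)_i\ge\min G_T-\Xi$. Applying Lemma 2(b) at times $0$ and $T$, we obtain

$$\max_{0\le i\le m}\Big(\sum_tz_t-z^*\Big)_i\le\max_{\lambda\in\Lambda}\big\{L(\lambda)-\langle\lambda,z^*\rangle\big\}+O\big(m^6\delta^*\log(2+T/\delta^*)\big).\tag{12}$$

Now take $z^*=(\operatorname{val}(H),T\beta)$. By Lemma 1, the maximum on the right is at most $3\Delta/\gamma$, and $z_0^*\le\mathsf{OPT}+3\Delta/\gamma$. This proves (6).

Since $\delta^*=O(T)$, there are $O(\log T)$ runs, and each has $O(m^6\log T)$ phases. This bounds the number of price changes.

The sums that define $\Xi$ are $|\Lambda^\circ|+n$ martingales with increments in $[-2,2]$. The maximal Azuma–Hoeffding inequality and a union bound give $\mathbb E\,\Xi=O(\sqrt{mT\log T})$. In the one-stage case, $\ell_t=\bar\ell_t=L_t$ and $z_t=\bar z_t$, so $\mathcal E=\Xi=0$. ∎

### Proof of Corollary 1

The bound on $\mathbb E\,\mathsf{Loss}$ follows from (6). In (a), $H$ and $L$ have the same law, so the triangle inequality through $\mathbb EL$ gives the claim.

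In (b), let $L'$ be the dual function of the present requests before the adversary acts. Reordering leaves it unchanged, so $\|L-L'\|_\infty\le2k$. Hoeffding's inequality on $\Lambda^\circ$, together with the Lipschitz property, bounds both $\mathbb E\|H-\mathbb EH\|_\infty$ and $\mathbb E\|L'-\mathbb EL'\|_\infty$ by $O(\sqrt{mT\log T})$. Finally, $\mathbb EH(\lambda)/T$ and $\mathbb EL'(\lambda)/T$ are the integrals of one 1-Lipschitz function of $\theta$ against the two averaged laws. They therefore differ by at most the Wasserstein distance between those laws. ∎

## Appendix B. Proof for Section 4

### Proof of Theorem 3

Fix a block of periods $s+1,\dots,s+k$. Let $L^{\rm blk}$ be the sum of its functions $L_t$, and let $H$ and $z^*$ be its forecast and target. By the definitions of $\Delta^\circ$, $\mathcal E$ and $\Xi$, and because $k\le s$,

$$\Big\|H-\frac kTL\Big\|_\infty\le\delta^\circ,\qquad\Big\|L^{\rm blk}-\frac kTL\Big\|_\infty\le2\Delta^\circ .$$

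So the block has forecast error at most $3\delta^\circ$, first-stage error at most $\mathcal E$, and noise at most $2\Xi$. Its total error is $O(\delta^\circ)$.

By Lemma 1, $\|z^*-\frac kT(\mathsf{OPT},T\beta)\|_\infty\le3\delta^\circ/\gamma$, and hence

$$\max_{\lambda\in\Lambda}\big\{L^{\rm blk}(\lambda)-\langle\lambda,z^*\rangle\big\}\le2\Delta^\circ+3\delta^\circ/\gamma .$$

The proof of (12) does not use Assumption 1(b), and it uses $T$ only as an upper bound on the number of periods. It therefore applies to the block. Every coordinate of the block's outcome exceeds that of $\frac kT(\mathsf{OPT},T\beta)$ by at most $O\big((m^6\log T+1/\gamma)\,\delta^\circ\big)$. Period 1 exceeds its share by at most $2$. Summing over the $\lceil\log_2T\rceil$ blocks completes the proof. ∎
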